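# Dissipative Control of General Linear Time-Delay Systems: Finite-Memory Synthesis with Binary Data and a Given Margin Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the computational complexity of dissipative state feedback for linear systems with pointwise and distributed delays in the state, input and output. The plant has piecewise polynomial kernels and rational data written in binary, and its dimensions and number of delays are part of the input. The controller has a prescribed memory and an arbitrary square-integrable kernel. We prove that it is PSPACE-complete to distinguish plants that admit a dissipative stabilizing controller with a given margin from plants that admit none. The lower bound holds in three situations. With delayed inputs, it is PSPACE-hard to decide whether the optimal $\mathcal L^2$ gain of a stable plant with one state is zero. If the controller memory may be shorter than the longest plant delay, stabilization alone is PSPACE-hard, again with one state. With undelayed inputs, $\mathcal H^\infty$ synthesis to exponentially fine accuracy is PSPACE-hard, even if all causal controllers are allowed. For memoryless feedback, the problem with a margin is $\Sigma_2^p$-complete. Consequently, unless $\mathrm{PSPACE}=\exists\mathbb R$, no linear or bilinear matrix inequality with rational coefficients that can be constructed in polynomial time is lossless for the general problem.

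## 1. Introduction and Review

Feng, Zheng, Wang and Xiao [1] study dissipative state feedback control (DSFC) of linear time-delay systems (LTDSs) with any finite number of pointwise and distributed delays. Their Kronecker-Seuret decomposition (KSD) yields sufficient conditions in the form of finite matrix inequalities. Their survey argues that the subject is held back mainly by computation. They also set aside one case as out of reach, namely a controller with memory that acts through delayed inputs [1, Remark 12]. We ask whether these difficulties belong to the available methods or to the problem itself. Four lines of work bear on this question.

**Operator Theory/Frequency Domain:** Exact solutions of $\mathcal H^\infty$ problems are known for broad classes of delay plants [2, 3]. They characterize the optimum, but they do not bound the cost of finding it by a polynomial in the length of the data.

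**Krasovskiĭ Functional/Time Domain:** Finitely parameterized functionals give synthesis conditions for semidefinite programming [1, 4]. For stability with one delay, the Legendre conditions become necessary at a sufficiently high order [5]. Such convergence results leave open whether a small lossless synthesis condition exists.

**Complexity/Control:** The closest result we know is that of Toker and Özbay [6], who proved NP-hardness of stability analysis with uncertain delays. For finite-dimensional plants, static output feedback is NP-hard with gain bounds [7] and also without them [8, 9]. These results draw their difficulty from uncertainty or from nonconvexity. Our plants are known exactly, and one of our hard families is convex.

**Complexity/Succinct Structures:** Plaisted [10] encoded satisfiability in the values of sparse polynomials at roots of unity. Fearnley and Jurdziński [11] proved that reachability for automata with one bounded binary counter is PSPACE-complete. A bounded controller memory plays a role similar to their bounded counter. We also use the arithmetization of quantified formulas [12]. A reduction to a control problem must in addition be linear and well conditioned, and we construct one that is.

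We prove that DSFC with a given margin is PSPACE-complete, and that it is $\Sigma_2^p$-complete for memoryless controllers. Lower bounds are obtained for both synthesis problems treated in [1] and for the case set aside there. The upper bound is not immediate: the problem is nonconvex, and a direct discretization of the controller has exponentially many unknowns. We guess the controller one Fourier coefficient at a time and compress the influence of the other coefficients with exponential sums [13], as in one-dimensional fast multipole methods [14].

Section 2 develops the encoding behind the PSPACE lower bounds. Section 3 formulates the problem, Section 4 states the main results, and Section 5 treats memoryless feedback. The longer proofs are in the appendices.

**Notation.** The imaginary unit is $\mathrm j$. The set $\mathcal P_h$ consists of the real polynomials in $\lambda$ of degree at most $h$, and $\|\boldsymbol k\|_2$ is the Euclidean norm of all coefficients of $\boldsymbol k\in\mathcal P_h^p$. For a Laurent polynomial $v$, $\deg v$ is the largest modulus of an exponent and $\|v\|_\infty=\max_{|\lambda|=1}|v(\lambda)|$. A *sparse* polynomial is given by its nonzero terms, with exponents in binary. Signal norms are $\mathcal L^2$ norms.

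A quantity is *moderate* if it is at most $2^{\operatorname{poly}(L)}$, where $L$ is the bit length of the input and the polynomial is fixed. Such a bound can be written down in polynomial time. The class $\exists\mathbb R$ consists of the problems that reduce to the feasibility of polynomial inequalities over the reals. For the other complexity classes see [15].

The moving average $\varphi_\varepsilon(s)=(1-\mathrm e^{-\varepsilon s})/(\varepsilon s)$ satisfies

$$|\varphi_\varepsilon(s)|\le1,\qquad|\varphi_\varepsilon(s)-1|\le\varepsilon|s|/2\qquad(\Re s\ge0).\tag{1}$$

## 2. Motivating Example and the Encoding of Quantifiers

### 2.1. Motivating Example

Let $\lambda$ denote a unit delay, and put $\zeta=\lambda^N$ and $P^\pm=(1\pm\zeta)/2$. Suppose that $f(\lambda,\zeta)$ and $a(\lambda)$ have degree much smaller than $N$ in $\lambda$. Consider the following linear equation for unknown filters $g,g',q$:

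$$f\cdot(P^+a+P^-g)=P^+g+P^-g'+(1-\zeta^2)q .$$

At the $N$ frequencies where $\zeta=1$, it says that $g=f(\lambda,1)a$. At those where $\zeta=-1$, it says that $g'=f(\lambda,-1)g$.

For filters of unrestricted length, these statements concern disjoint sets of frequencies and are unrelated. If $g$ and $g'$ have short memory, both statements extend to all frequencies, so

$$g'=f(\lambda,1)\,f(\lambda,-1)\,a .$$

One copy of the block $f$ has thus been evaluated twice, and the two values have been multiplied. Repeating this on $\ell$ time scales evaluates a tree with $2^\ell$ leaves using $O(\ell)$ equations.

### 2.2. Sparse Equations with Bounded Memory

**Proposition 1.** *From a quantified Boolean formula $\Phi$ one can compute in polynomial time integers $h,\kappa\ge1$ and a sparse matrix $E(\lambda)=\sum_{c=0}^hE_c\lambda^c\in\mathbb Z[\lambda]^{m\times p}$, with coefficients of modulus at most $64$, such that:*

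1. *If $\Phi$ is true, some $\boldsymbol k\in\mathcal P_h^p$ satisfies $E\boldsymbol k=0$, $k_1=1$ and $\|\boldsymbol k\|_2\le\kappa$.*
2. *If $\Phi$ is false, then $\|\boldsymbol k\|_2\le\kappa\|E\boldsymbol k\|_2$ for every $\boldsymbol k\in\mathcal P_h^p$.*

*Proof.* We may assume that $\Phi$ has the prefix $\exists\forall\cdots\exists\forall$ on $\ell\ge2$ variables, followed by a conjunction of $\mu\ge1$ clauses, each with at most three literals on distinct variables. Deciding such formulas is PSPACE-complete [16].

*Step 1: arithmetization.* Represent variable $i$ by a point $\zeta_i$ of the unit circle, with $1$ for true and $-1$ for false. Assign $(2-\zeta_i-\zeta_i^{-1})/4$ to its positive literal and $(2+\zeta_i+\zeta_i^{-1})/4$ to its negative literal. Let $c_l$ be one minus the product of these factors over the literals of clause $l$. Define

$$f_\ell=c_1\cdots c_\mu,\qquad f_i^\pm=f_i|_{\zeta_i=\pm1},\qquad f_{i-1}=1-f_i^+f_i^- .$$

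All these functions take values in $[0,1]$ on the torus. At Boolean points the recursion applies $\neg\forall$, so $f_0\in\{0,1\}$ is the truth value of $\Phi$.

Put $\beta=2^{\ell+5}\mu$. Each $f_i$ has degree at most $\beta/32$ in each variable. Now substitute $\zeta_i=\lambda^{\beta^i}$. This gives

$$\deg f_i\le\beta^{i+1}/16,\qquad\deg f_i^\pm\le\beta^i/16.\tag{2}$$

*Step 2: the equations.* The unknowns are a real constant $a_0=b_0$ and real Laurent polynomials with

$$\deg a_i\le2\beta^i,\quad\deg g_i\le\beta^i/8,\quad\deg b_i,\ \deg q_i\le\beta^{i+1}/8,\quad\deg y_l\le\beta^{\ell+1}/8,\tag{3}$$

for $1\le i\le\ell$ and $1\le l<\mu$. Write $y_0=a_\ell$, $y_\mu=b_\ell$ and $P_i^\pm=(1\pm\zeta_i)/2$. For $1\le i\le\ell$ and $1\le l\le\mu$, impose

$$\begin{aligned}a_i&=P_i^+a_{i-1}+P_i^-g_i,\\ b_i&=P_i^+g_i+P_i^-(a_{i-1}-b_{i-1})+(1-\zeta_i^2)q_i,\\ y_l&=c_l\,y_{l-1}.\end{aligned}\tag{4}$$

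Suppose that $f_0=1$. Take $a_0=1$, $g_i=f_i^+a_{i-1}$ and $b_i=f_ia_i$, and define $a_i$ and $y_l$ by (4). Where $\zeta_i=1$ we have $b_i=g_i$. Where $\zeta_i=-1$ we have $b_i=f_i^-g_i=a_{i-1}-b_{i-1}$. The roots of $1-\zeta_i^2$ are simple, so the second equation determines a Laurent polynomial $q_i$. The bounds (3) follow from (2) by induction. Thus (3)–(4) has a solution with $a_0=1$.

*Step 3: approximate solutions.* Now let $f_0$ be arbitrary. Suppose that (3) holds and that every equation in (4) has a residual of supremum norm at most $\varepsilon$.

Bernstein's inequality bounds the angular derivative of $v$ by $(\deg v)\|v\|_\infty$. Each point of the circle is within angle $\pi/\beta^i$ of a point where $\zeta_i=1$, and likewise of one where $\zeta_i=-1$. Since $\pi/8<1/2$, for either sign

$$\deg v\le\beta^i/8\quad\Longrightarrow\quad\|v\|_\infty\le2\max_{\zeta_i=\pm1}|v| .\tag{5}$$

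Put $e_i=b_i-f_ia_i$ and $\tilde e_i=g_i-f_i^+a_{i-1}$. By (2) and (3), inequality (5) applies to $\tilde e_i$ and to $e_{i-1}$. The last line of (4) gives $\|e_\ell\|_\infty\le\mu\varepsilon$. The first two lines give

$$|\tilde e_i|\le|e_i|+2\varepsilon\ \text{ where }\zeta_i=1,\qquad|e_{i-1}|\le|e_i|+|\tilde e_i|+2\varepsilon\ \text{ where }\zeta_i=-1 .$$

The second estimate uses the identity $e_{i-1}=f_i^-g_i-(a_{i-1}-b_{i-1})-f_i^-\tilde e_i$. By (5),

$$\|\tilde e_i\|_\infty\le2\|e_i\|_\infty+4\varepsilon,\qquad\|e_{i-1}\|_\infty\le6\|e_i\|_\infty+12\varepsilon .$$

Hence all these errors are at most $\varepsilon'=6^\ell(\mu+3)\varepsilon$. Note that $e_0=(1-f_0)a_0$.

In the forward direction,

$$\|g_i\|_\infty\le\|a_{i-1}\|_\infty+\varepsilon',\qquad\|a_i\|_\infty\le2\|a_{i-1}\|_\infty+2\varepsilon',$$

$$\|b_i\|_\infty\le\|a_i\|_\infty+\varepsilon',\qquad\|y_l\|_\infty\le\|a_\ell\|_\infty+\varepsilon' .$$

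Equation (4) then bounds $(1-\zeta_i^2)q_i$, and each coefficient of $q_i$ is a sum of distinct coefficients of this product. So there is a moderate $\kappa_0$ such that every unknown $v$ satisfies

$$(1-f_0)|a_0|\le\kappa_0\varepsilon,\qquad\|v\|_\infty\le\kappa_0(|a_0|+\varepsilon).\tag{6}$$

*Step 4: a common memory length.* Let $h=\beta^{\ell+1}$. List the unknowns as $v_1=a_0,v_2,\dots$, with degree bounds $d_l\le h/8$, and set $k_l=\lambda^{d_l}v_l$. Rewrite (4) in the $k_l$ and multiply it by $64\lambda^{h/2}$. The coefficients become integers of modulus at most $64$, and the exponents lie in $[0,h]$.

For each $l$, add an unknown $k_l'$ and the equation $k_l'=\lambda^{h-2d_l}k_l$. All these equations together define $E$, and $\boldsymbol k$ consists of the $k_l$ and $k_l'$.

Assertion 1 follows from Step 2 and from (6) with $\varepsilon=0$. For assertion 2, let $\boldsymbol k\in\mathcal P_h^p$. Since $k_l'$ has degree at most $h$, the coefficients of $k_l$ above degree $2d_l$ appear, up to sign, among those of $E\boldsymbol k$. Deleting them produces unknowns that satisfy (3), with residuals bounded by a moderate multiple of $\|E\boldsymbol k\|_2$. Now (6) with $f_0=0$ bounds every $k_l$, and hence every $k_l'$, by such a multiple. ∎

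**Remark 1.** The bound $\kappa$ is essential. An invertible integer matrix of exponential size can have a doubly exponentially large inverse, and a control specification of polynomial length need not detect so small a gap.

## 3. Problem Formulation

### 3.1. Open-Loop System Equations

Let $0=r_0<\dots<r_\nu=r$. We use the model of [1, Eq. (18)]:

$$\dot{\boldsymbol x}=\mathcal A\boldsymbol x+\mathcal B_1\boldsymbol u+D_1\boldsymbol w,\qquad\boldsymbol z=\mathcal C\boldsymbol x+\mathcal B_2\boldsymbol u+D_2\boldsymbol w,\qquad\boldsymbol x(t)\in\mathbb R^n .\tag{7}$$

Here

$$(\mathcal A\boldsymbol x)(t)=\sum_{i=0}^\nu A_i\boldsymbol x(t-r_i)+\int_{-r}^0\widetilde A(\tau)\boldsymbol x(t+\tau)\,\mathrm d\tau ,$$

and $\mathcal B_1,\mathcal C,\mathcal B_2$ have the same form. A controller with memory $\rho\in\{r_0,\dots,r_\nu\}$ is

$$\boldsymbol u(t)=\sum_{r_i\le\rho}K_i\boldsymbol x(t-r_i)+\int_{-\rho}^0\widetilde K(\tau)\boldsymbol x(t+\tau)\,\mathrm d\tau,\tag{8}$$

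with real gains and any real $\widetilde K\in\mathcal L^2$. Its norm is given by $\|K\|^2=\sum_i\|K_i\|_F^2+\int\|\widetilde K\|_F^2$. The choices $\rho=0$ and $\rho=r$ give the two controller classes of [1].

### 3.2. Closed-Loop System and the Decision Problem

Write $A(s),B_1(s),C(s),B_2(s),K(s)$ for the transfer matrices of these operators. For a supply rate $\mathsf s=[\boldsymbol z^\top\ \boldsymbol w^\top]J[\boldsymbol z^\top\ \boldsymbol w^\top]^\top$ with $J$ symmetric, define

$$\Delta=sI-A-B_1K,\qquad\mathcal G=(C+B_2K)\Delta^{-1}D_1+D_2,\qquad\Pi(\omega)=\begin{bmatrix}\mathcal G(\mathrm j\omega)\\I\end{bmatrix}^{*}J\begin{bmatrix}\mathcal G(\mathrm j\omega)\\I\end{bmatrix}.$$

**Definition 1.** A controller (8) is a *solution* if $\det\Delta(s)\ne0$ for $\Re s\ge0$, and $\Pi(\omega)\succeq\varepsilon I$ for some $\varepsilon>0$ and all real $\omega$. A solution has *margin $M$* if, for all real $\omega$,

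$$\|K\|\le M,\qquad\|\Delta(\mathrm j\omega)^{-1}\|\le M,\qquad\Pi(\omega)\succeq I/M .$$

The condition on $\Delta$ is exponential stability [17]. By Parseval's identity, the condition on $\Pi$ says that $\int_0^\infty\mathsf s\,\mathrm dt\ge\varepsilon\|\boldsymbol w\|^2$ from zero initial data. For $\mathsf s=\gamma^2|\boldsymbol w|^2-|\boldsymbol z|^2$, it says that the $\mathcal L^2$ gain is less than $\gamma$. Pure stabilization is the case $D_1=0$, $\boldsymbol z=0$, $\mathsf s=|\boldsymbol w|^2$.

**Definition 2.** An *instance* of DSFC consists of (7), $J$, $\rho$ and an integer $M\ge1$. On each interval $[-r_i,-r_{i-1}]$ the plant kernels are polynomials, given by their full lists of coefficients. All numbers are rational and written in binary. The instance is *positive* if it has a solution with margin $M$, and *negative* if it has no solution. The problem is to distinguish these two cases.

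**Remark 2.** Every solution has margin $M$ for all large $M$, and $M$ contributes only $O(\log M)$ bits to the input. Our upper bounds use the margin. Our reductions produce only positive or negative instances, so the lower bounds also apply to the question of whether any solution exists.

## 4. Complexity of Dissipative State Feedback Design

### 4.1. Criteria for Stability and Dissipativity

The two lemmas below are proved in Appendix B. A *sample* of $K(s)$ is a matrix of polynomial bit length, with rational real and imaginary parts, that lies within distance $\delta$ of $K(s)$.

**Lemma 1.** *For each instance one can compute in polynomial time positive integers $\Omega$ and $1/\delta$ for which the following tests exist.*

1. *The sequential test reads samples of $K(\mathrm jl\delta)$ for $l=0,\dots,\Omega/\delta$, once and in order, and uses polynomial space.*
2. *The pointwise test applies a polynomial-time predicate to a sample at each $s\in\delta\mathbb Z+\mathrm j\delta\mathbb Z$ with $0\le\Re s\le\Omega$ and $|\Im s|\le\Omega$. It is passed if the predicate holds at every such point.*

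*For every controller with $\|K\|\le2M$ and every choice of samples, each test is passed if $K$ is a solution with margin $M$, and only if $K$ is a solution.*

**Lemma 2.** *Let $R(s)$ be the Laplace transform of a finite measure on $[0,a]$, and let $T=100(a+2)$. If*

$$\sup_{\omega\in\mathbb R}\left|\frac{R(\mathrm j\omega)}{1+\mathrm j\omega}\right|\ge10^5,$$

*then $s+1-\mathrm e^{-sT}R(s)$ has a zero with $\Re s>0$.*

### 4.2. Main Results

The next two theorems together show that DSFC is PSPACE-complete. They are proved in Appendices C and D.

**Theorem 1.** *Positive and negative instances of DSFC can be distinguished in polynomial space.*

**Theorem 2.** *DSFC is PSPACE-hard under polynomial-time many-one reductions in each of the following classes. In all three, the plant has only pointwise delays, and the numbers of delays and inputs are unbounded.*

**(a) Delayed inputs.** *The state equation is the scalar equation $\dot x=-x+w$, the plant matrices have integer entries of modulus at most $64$, and $\rho=r=1$. The objective is an $\mathcal L^2$ gain below $\gamma>0$. The infimum of the achievable gains is either $0$ or at least $\gamma$.*

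**(b) Pure stabilization.** *The state is scalar and $\rho=1<r$.*

**(c) Undelayed inputs.** *The plant is exponentially stable, only the state is delayed, and $\rho=r$. The output is $\boldsymbol z=(C_0\boldsymbol x,\eta\boldsymbol u)$, where $\eta>0$ is exponentially small, and the objective is an $\mathcal L^2$ gain below $1-2\eta$. Either a controller (8) achieves a gain of at most $1-3\eta$, or every causal controller has a gain of at least $1-\eta$.*

**Remark 3.** Case (a) is the situation of [1, Remark 12]. Its closed-loop map is affine in the controller, so the problem is convex. Unless $\mathrm P=\mathrm{PSPACE}$, its optimal value cannot be approximated within any factor in polynomial time.

Case (c) is the problem of [1, Section 5]. Its lower bound covers nonlinear and time-varying controllers, including those that measure $\boldsymbol w$. Enlarging (8) by predictors or by any other causal dynamics therefore does not remove the hardness.

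### 4.3. Consequences for Matrix Inequality Methods

**Corollary 1.** *The following statements hold for DSFC and for each class in Theorem 2.*

1. *Suppose that a polynomial-time algorithm maps instances to systems of linear or bilinear matrix inequalities with rational coefficients, feasible for positive instances and infeasible for negative ones. Then $\mathrm{PSPACE}=\exists\mathbb R$.*
2. *Suppose that every positive instance has a solution of moderate margin with a rational description of polynomial length, whose kernel is piecewise a sum of polynomials multiplied by sines and cosines. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

*Proof.* Introducing Cholesky factors places the feasibility of such inequalities in $\exists\mathbb R$, and $\exists\mathbb R\subseteq\mathrm{PSPACE}$ [18]. Statement 1 follows from Theorem 2. For statement 2, guess the description and apply the pointwise test with an enlarged moderate $M$, quantifying universally over the grid points. This is a $\Sigma_2^p$ procedure, so Theorem 2 applies again. ∎

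In particular, no polynomial-time rule for choosing KSD basis functions can lead to lossless inequalities of this kind, unless $\mathrm{PSPACE}=\exists\mathbb R$.

## 5. A Variant: Memoryless Controllers

The first synthesis problem of [1] uses $\boldsymbol u=K\boldsymbol x$. Its complexity is determined in Appendix E.

**Theorem 3.** *DSFC with $\rho=0$ is $\Sigma_2^p$-complete. Hardness holds for a scalar state, piecewise constant plant kernels and an $\mathcal L^2$ gain objective.*

**Remark 4.** The memoryless problem is nonconvex, whereas the problem in Theorem 2(a) is convex. In the formulation of Definition 2, the convex problem is nevertheless strictly harder, unless $\mathrm{PSPACE}=\Sigma_2^p$.

## 6. Conclusion and Remarks

With binary data and a given margin, dissipative state feedback for general LTDSs is PSPACE-complete, and its memoryless version is $\Sigma_2^p$-complete. The computational obstacle described in [1] is therefore intrinsic to the problem. The PSPACE lower bounds come from delays on many time scales, which allow linear equations with bounded memory to evaluate nested quantifiers.

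These are worst-case results. They do not exclude efficient methods for a few delays of comparable size, or convergent hierarchies of growing order. We have not determined the complexity for a fixed number of delays. We also leave open whether Theorem 2(b) holds with $\rho=r$, and whether Theorem 2(c) holds with a constant $\eta$.

## Appendix A. Two Auxiliary Facts

The first fact is the standard trapezoidal construction of exponential sums [13].

**Lemma 3.** *For an integer $b\ge1$, let $\mathcal T$ be the set of the $O(b^2)$ numbers $t=\mathrm e^{i/b}$, $i\in\mathbb Z$, that lie in $[\mathrm e^{-b},6b]$. With an absolute constant,*

$$\Big|\frac1x-\sum_{t\in\mathcal T}\frac tb\,\mathrm e^{-tx}\Big|=O(\mathrm e^{-b})\qquad\text{for all }x\ge1/3 .$$

*Proof.* Apply Poisson summation to $v\mapsto\exp(v-x\mathrm e^v)$. The sum over all $i\in\mathbb Z$ equals

$$\sum_{l\in\mathbb Z}\Gamma(1-2\pi\mathrm jbl)\,x^{-1+2\pi\mathrm jbl}.$$

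Since $|\Gamma(1+\mathrm jy)|^2=\pi y/\sinh\pi y$, this is $(1+O(\mathrm e^{-b}))/x$ for every $x>0$. The terms with $t<\mathrm e^{-b}$ contribute at most $2\mathrm e^{-b}$. The terms with $t>6b$ contribute at most $\mathrm e^{-b}$ times the full sum at $x=1/6$. ∎

The second fact is the matrix Carathéodory–Fejér theorem [19].

**Lemma 4.** *Let $G=\sum_{c=0}^hG_c\lambda^c$ be a real $p\times p$ matrix polynomial. Let $\mathbf G$ act on $\mathcal P_h^p$ by multiplication by $G$, followed by deletion of the terms above degree $h$. Then there is an analytic matrix function $F=\sum_cF_c\lambda^c$ on the unit disc with $F_c=G_c$ for $c\le h$ and $\sup\|F\|\le\|\mathbf G\|$.*

Averaging $F(\lambda)$ with $\overline{F(\bar\lambda)}$ makes its coefficients real.

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* On $\Re s\ge0$, the matrices $A,B_1,C,B_2,K$ and their derivatives have moderate bounds, uniformly over $\|K\|\le2M$. The plant matrices can be evaluated to polynomially many bits in polynomial time, using integration by parts.

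Put $\chi=\det\Delta/(s+1)^n$. For large $|s|$, both $\Delta/(s+1)-I$ and $\mathcal G-D_2$ are bounded by a moderate multiple of $1/|s|$. So there is a moderate integer $\Omega$ such that

$$|\chi(s)-1|\le\tfrac12\quad(\Re s\ge0,\ |s|\ge\Omega),\qquad\|\Pi(\omega)-\Pi(\Omega)\|\le\tfrac1{8M}\quad(\omega\ge\Omega).\tag{9}$$

Regard $\Delta$, $\chi$ and, on the imaginary axis, $\Pi$ as functions of the pair $(s,X)$, where $X$ replaces $K(s)$. Call two pairs *neighbors* if their first entries differ by at most $\delta$ and their second entries by at most $\kappa_1\delta$. Here $\kappa_1$ is a moderate bound for $1+\|K'(s)\|$. If $X$ is a sample at $s$ and $|s'-s|\le\delta$, then $(s',K(s'))$ is a neighbor of $(s,X)$.

On the relevant bounded set, the least singular value $\sigma_{\min}(\Delta)$ has a moderate Lipschitz constant. Where $\sigma_{\min}(\Delta)\ge1/(4M)$, the derivatives of $\Pi$ and $\log\chi$ are also moderate. We can therefore choose a moderate integer $1/\delta$ with the following property. Passing from a pair with $\sigma_{\min}(\Delta)\ge3/(8M)$ to a neighbor changes $\sigma_{\min}(\Delta)$ and $\Pi$ by at most $1/(8M)$, and a continuous branch of $\log\chi$ by at most $1/10$.

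Both tests evaluate $\Delta$ at each sample with error at most $1/(8M)$ and require $\sigma_{\min}\ge1/(2M)$. On the imaginary axis they evaluate $\Pi$ with the same error and require $\Pi\succeq I/(2M)$.

A solution with margin $M$ meets these requirements, because the maximum principle extends $\|\Delta^{-1}\|\le M$ to the right half-plane. Conversely, if the requirements are met, then (9) and conjugate symmetry show that $\Delta$ is invertible and $\Pi\succeq I/(8M)$ on the whole axis. In the pointwise test, they also show that $\Delta$ is invertible for all $\Re s\ge0$. This completes the proof for that test.

The sequential test must still find the number $Z$ of zeros of $\chi$ in the right half-plane. Let $\theta$ be the variation of $\arg\chi(\mathrm j\omega)$ over $[0,\Omega]$. The argument principle and (9) give $|\theta+\pi Z|\le\pi/6$.

The test computes $\chi$ at each sample with logarithmic error at most $1/10$. It adds up the principal arguments of consecutive ratios, with total rounding error at most $1/10$. The sampling errors telescope, so the sum lies within $1/2$ of $\theta$. Its modulus is below $3/2$ exactly when $Z=0$, and this is the last requirement of the test. ∎

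*Proof of Lemma 2.* Put $G=R/(s+1)$ and $\mathfrak m(\sigma)=\max_{\Re s=\sigma}|G(s)|$ for $\sigma\ge0$. The maximum exists because $G$ vanishes at infinity. By the maximum principle, $\mathfrak m$ is nonincreasing.

The function $\mathrm e^{a(s-\sigma)}R(s)/(2\sigma+1-s)$ is bounded and analytic on $\Re s\le\sigma$, and its modulus on the boundary is $|G|$. It is therefore bounded by $\mathfrak m(\sigma)$. For $\Re s=\sigma'\in[0,\sigma]$ we have $|2\sigma+1-s|\le|s+1|+2(\sigma-\sigma')$. It follows that

$$\mathfrak m(\sigma')\le\mathrm e^{(a+2)(\sigma-\sigma')}\,\mathfrak m(\sigma).\tag{10}$$

In particular, $\mathfrak m$ is continuous, and some $\sigma>0$ satisfies $\mathfrak m(\sigma)=\mathrm e^{\sigma T}$. By (10), $1.01\,\sigma T\ge\log10^5$, so $\sigma T>11$.

Choose $s_0$ with $\Re s_0=\sigma$ and $|G(s_0)|=\mathfrak m(\sigma)$. Write $\mathrm e^{-s_0T}G(s_0)=\mathrm e^{\mathrm j\alpha}$ with $|\alpha|\le\pi$, and set $g(v)=G(s_0+v/T)/G(s_0)$. Then $g(0)=1$, and (10) gives $|g|\le\mathrm e^{0.1}$ on $|v|\le10$. By the Borel–Carathéodory inequality,

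$$|g(v)-1|\le2(\mathrm e^{0.1}-1)<0.22\qquad(|v|\le5).$$

On the circle $|v-\mathrm j\alpha|=1$ we have $|\mathrm e^{v-\mathrm j\alpha}-1|\ge3-\mathrm e>0.28$. Rouché's theorem gives a point $v$ inside this circle with $\mathrm e^{v-\mathrm j\alpha}=g(v)$. Then $s=s_0+v/T$ has positive real part and satisfies $\mathrm e^{-sT}G(s)=1$. ∎

## Appendix C. Proof of Theorem 1

By Savitch's theorem [15], a nondeterministic polynomial-space algorithm suffices. If $\rho=0$, it guesses a rounded gain of norm at most $2M$ and runs the sequential test. Assume from now on that $\rho>0$.

**Part I: a finite set of controllers.** Let $F_l=\int_{-\rho}^0\widetilde K(\tau)\mathrm e^{2\pi\mathrm jl\tau/\rho}\,\mathrm d\tau$. Then $F_{-l}=\overline{F_l}$ and $\sum_l\|F_l\|_F^2=\rho\int\|\widetilde K\|_F^2$. With $y=\rho\omega/(2\pi)$,

$$K(\mathrm j\omega)=\sum_iK_i\mathrm e^{-\mathrm j\omega r_i}+\sum_{l\in\mathbb Z}F_l\,\frac{1-\mathrm e^{-2\pi\mathrm jy}}{2\pi\mathrm j(y-l)} ,\tag{11}$$

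where the singularities are removable.

Let $N\ge\rho\Omega+1$ be an integer. If $\|K\|\le M$ and $|\omega|\le\Omega$, the Cauchy–Schwarz inequality bounds the contribution of the terms with $|l|>N$ by $M\sqrt{\rho/N}$. Choose a moderate $N$ that makes this at most $\delta/4$.

A *grid controller* has $\|K\|\le2M$, has $F_l=0$ for $|l|>N$, and has all $K_i$ and $F_l$ on a fixed dyadic grid. A grid with polynomially many bits makes the rounding error in (11) at most $\delta/4$ and the change of norm at most $M$. Every solution with margin $M$ then lies within $\delta/2$ of a grid controller on $[0,\Omega]$.

It suffices to guess a grid controller and pass its values, with error at most $\delta/2$, to the sequential test. An accepting run shows that the grid controller is a solution. In a positive instance, some run supplies valid samples of a solution with margin $M$, and that run accepts.

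**Part II: the sweep.** The coefficients $F_0,\dots,F_N$ cannot all be stored. For $t\in\mathcal T$ as in Lemma 3 and $0\le k\le N$, define

$$U_t(k)=\sum_{-N\le l<k}F_l\,\mathrm e^{-t(k-l)},\qquad V_t(k)=\sum_{k<l\le N}F_l\,\mathrm e^{-t(l-k)} .$$

If $|y-k|\le2/3$, Lemma 3 gives

$$\sum_{l\ne k}\frac{F_l}{y-l}=\sum_{t\in\mathcal T}\frac tb\Big(\mathrm e^{-t(y-k)}U_t(k)-\mathrm e^{t(y-k)}V_t(k)\Big)+O\Big(\mathrm e^{-b}\sum_l\|F_l\|\Big).\tag{12}$$

A polynomially bounded $b$ makes the error at most $\delta/4$ for all grid controllers. The coefficients of $U_t$ and $V_t$ in (12) are then moderate. Moreover,

$$U_t(k+1)=\mathrm e^{-t}\big(U_t(k)+F_k\big),\qquad U_t(0)=\overline{V_t(0)},\tag{13}$$

$$V_t(k)=\mathrm e^{-t}\big(V_t(k+1)+F_{k+1}\big),\qquad V_t(N)=0.\tag{14}$$

The algorithm guesses and stores the $K_i$. It also guesses a real $F_0$ and approximations of the $V_t(0)$, whose conjugates approximate the $U_t(0)$. For $k=0,\dots,N$ it proceeds as follows.

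1. It uses (11) and (12) to compute the next samples, and feeds them to the sequential test. The sample frequencies are assigned, in order, to integers $k$ with $|y-k|\le2/3$.
2. If $k<N$, it guesses $F_{k+1}$ and approximations of the $V_t(k+1)$. It checks (14), rejecting every defect above $2\varepsilon$ and no defect below $\varepsilon$.
3. If $k<N$, it updates (13) with error at most $\varepsilon$ and discards the data for $k$.

At the end it checks $V_t(N)=0$ with the same tolerance. It also checks $\|K\|\le2M$, using a running sum of squares.

Since $\mathrm e^{-t}<1$, backward induction shows that in an accepting run each guessed $V_t(k)$ is within $2(N+1)\varepsilon$ of its true value. Forward induction then gives the bound $3(N+1)\varepsilon$ for $U_t(k)$. A moderate $1/\varepsilon$ therefore keeps the total error of each sample below $\delta/2$. Conversely, for every grid controller, sufficiently fine roundings of the true $V_t(k)$ pass all the checks of (14).

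At any time the algorithm stores polynomially many numbers of polynomial length. ∎

## Appendix D. Proof of Theorem 2

Take $E,h,\kappa$ from Proposition 1. In each construction, $\rho$ is included in the list of delays with zero plant coefficients, as (7) permits. For positive instances, the estimates below give moderate bounds for the three quantities in Definition 1, and the reduction outputs such a bound as $M$.

**Part I: case (a).** Put $d=2/(2h+1)$ and $\gamma=d/(10\kappa)$, so that $(h+\frac12)d=1=\rho$. Consider

$$\dot x=-x+w,\qquad z_0=u_1-x,\qquad[z_l(t)]_{l=1}^m=\sum_cE_c\boldsymbol u(t-cd).\tag{15}$$

Suppose that $\Phi$ is true, and take $\boldsymbol k$ from Proposition 1. For $0<\varepsilon\le d/2$, let

$$K(s)=\boldsymbol k(\mathrm e^{-sd})\,\varphi_\varepsilon(s).\tag{16}$$

This controller has a piecewise constant kernel supported in $[-1,0]$, and its norm is at most $\kappa/\sqrt\varepsilon$. It gives $z_l=0$ for $l\ge1$ and $z_0=(\varphi_\varepsilon-1)x$. By (1), the gain is at most $\varepsilon/2$. Thus the infimum is zero, and the choice $\varepsilon=\gamma$ gives a solution with moderate margin.

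Suppose that $\Phi$ is false, and take any controller (8). Choose $w=\dot x+x$, where $x(t)=\sin(2\pi t/d)$ on $[0,d/2]$ and $x=0$ elsewhere. Then $\|w\|^2\le41\|x\|^2/d^2$, and $\boldsymbol u$ vanishes outside $[0,(h+1)d]$.

For $0<\theta<d$, put $\boldsymbol k^\theta=\sum_{c=0}^h\boldsymbol u(cd+\theta)\lambda^c$. The vectors $\boldsymbol z(cd+\theta)$, $c\ge0$, are the coefficients of $(k_1^\theta-x(\theta),\,E\boldsymbol k^\theta)$. Proposition 1 gives

$$|x(\theta)|^2\le\big(\|k_1^\theta-x(\theta)\|_2+\kappa\|E\boldsymbol k^\theta\|_2\big)^2\le2\kappa^2\sum_c|\boldsymbol z(cd+\theta)|^2 .$$

Integrating over $\theta$ yields $\|x\|^2\le2\kappa^2\|\boldsymbol z\|^2$. Hence $\|\boldsymbol z\|\ge\gamma\|w\|$.

**Part II: case (b).** With the expressions $z_l$ of (15), put $y(t)=\sum_{l=0}^mz_l(t-2l)$. Consider the plant

$$\dot x(t)=-x(t)+\Lambda\,y(t-T),\qquad\Lambda=10^5/\gamma,\quad T=100(2m+4),\quad\rho=1 .$$

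For any controller, $\Delta=s+1-\mathrm e^{-sT}R(s)$. Here $R$ is $\Lambda$ times the transfer function from $x$ to $y$, and it is the transform of a finite measure on $[0,2m+2]$.

If $\Phi$ is true, use (16) with $\varepsilon=1/\Lambda$. Then $|R(s)|\le|s|/2$ by (1), so $|\Delta|\ge1/2$ on $\Re s\ge0$.

If $\Phi$ is false, apply $R$ to the test signal $x$ of Part I. Each $z_l$ is supported in $[0,(2h+1)d]=[0,2]$, so $\|y\|=\|\boldsymbol z\|\ge\gamma\|\dot x+x\|$. Thus $R/(s+1)$ has gain at least $10^5$. By Lemma 2, no controller stabilizes the plant.

**Part III: case (c).** Write $E(\lambda^{-1})^\top E(\lambda)=\sum_cW_c\lambda^c$, and set $H=\frac12W_0+\sum_{c\ge1}W_c\lambda^c$. Let $\Lambda\ge1$ be a moderate integer that bounds the sum of the norms of the coefficients of $H$. Define

$$G=I-\frac{H}{2\kappa^2\Lambda^2},\qquad\eta=\frac1{80\kappa^4\Lambda^2}.$$

The polynomial $G$ is sparse, has degree at most $h$, and satisfies $\sum_c\|G_c\|\le2$.

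Let $\mathbf G$ and $\mathbf H$ be the truncated multiplication operators of Lemma 4. Since $2\langle\boldsymbol k,\mathbf H\boldsymbol k\rangle=\|E\boldsymbol k\|_2^2$,

$$\|\mathbf G\boldsymbol k\|_2^2=\|\boldsymbol k\|_2^2-\frac{\|E\boldsymbol k\|_2^2}{2\kappa^2\Lambda^2}+\frac{\|\mathbf H\boldsymbol k\|_2^2}{4\kappa^4\Lambda^4}.$$

If $\Phi$ is true, some $\boldsymbol k\ne0$ therefore satisfies $\|\mathbf G\boldsymbol k\|_2\ge\|\boldsymbol k\|_2$. If $\Phi$ is false, then $\|\mathbf G\|^2\le1-20\eta$, and so $\|\mathbf G\|\le1-10\eta$.

Put $T=32(h+1)/\eta^2$, $N=2h/\eta$ and $\rho=r=NT$. The plant is

$$\begin{aligned}\dot{\boldsymbol x}_1&=-\boldsymbol x_1+\boldsymbol w,\qquad\dot{\boldsymbol x}_2=-\boldsymbol x_2+\boldsymbol u,\qquad\boldsymbol z=(\boldsymbol x_3,\eta\boldsymbol u),\\ \dot{\boldsymbol x}_3(t)&=-\boldsymbol x_3(t)+\sum_cG_c\boldsymbol x_1(t-cT)+\boldsymbol x_2\big(t-(h+1)T\big).\end{aligned}$$

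*Suppose that $\Phi$ is true.* Take $\boldsymbol k$ as above. For $0\le c\le h$, let $\boldsymbol w$ equal the $c$th coefficient of $\boldsymbol k$ on $[cT,(c+1)T)$, and let it vanish elsewhere. Then $\|\boldsymbol w\|=\sqrt T\|\boldsymbol k\|_2$. The signal $\sum_cG_c\boldsymbol w(t-cT)$ has norm $\sqrt T\|\mathbf G\boldsymbol k\|_2\ge\|\boldsymbol w\|$ on $[0,(h+1)T]$.

From zero initial data, the control cannot affect $\boldsymbol x_3$ on this interval. There, $\boldsymbol x_3(t)=\sum_cG_c\widetilde{\boldsymbol w}(t-cT)$, where $\widetilde{\boldsymbol w}$ is $\boldsymbol w$ filtered by $(s+1)^{-2}$.

Each jump of $\boldsymbol w$ contributes to $\boldsymbol x_1-\boldsymbol w$ an exponential whose norm is the size of the jump divided by $\sqrt2$. Hence $\|\boldsymbol x_1-\boldsymbol w\|\le\sqrt{2(h+1)}\|\boldsymbol k\|_2$, and $\|\widetilde{\boldsymbol w}-\boldsymbol w\|$ is at most twice this bound. For every control input, it follows that

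$$\|\boldsymbol z\|\ge\|\boldsymbol w\|-4\sqrt{2(h+1)}\,\|\boldsymbol k\|_2=(1-\eta)\|\boldsymbol w\| .$$

*Suppose that $\Phi$ is false.* Take a real $F$ from Lemma 4, and define the polynomial $Q$ by

$$\lambda^{h+1}Q(\lambda)=\sum_{h<c<N}(1-c/N)F_c\lambda^c .$$

The Fejér mean $\sum_{c<N}(1-c/N)F_c\lambda^c$ has norm at most $1-10\eta$ on the circle. It differs from $G+\lambda^{h+1}Q$ by at most $2h/N=\eta$. Hence $\|G+\lambda^{h+1}Q\|_\infty\le1-9\eta$ and $\|Q\|_\infty\le3$.

Feed back $\boldsymbol x_1$ through $Q(\mathrm e^{-sT})(s+1)\varphi_\eta(s)^2$. The function $(s+1)\varphi_\eta^2$ is the transform of a tent function plus its derivative. So this controller has a moderately bounded kernel supported in $[-\rho,0]$.

The matrix $\Delta$ is block triangular with diagonal blocks $(s+1)I$. Thus the closed loop is stable, and $\Delta^{-1}$ has a moderate bound. With $\lambda=\mathrm e^{-sT}$,

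$$\boldsymbol x_3=\frac{G+\lambda^{h+1}Q+\lambda^{h+1}Q(\varphi_\eta^2-1)}{(s+1)^2}\,\boldsymbol w,\qquad\boldsymbol u=Q\varphi_\eta^2\,\boldsymbol w .$$

By (1), the gain is at most $(1-9\eta)+3\eta+3\eta=1-3\eta$.

This reduction maps false formulas to positive instances and true formulas to negative ones. Since PSPACE is closed under complementation, it proves (c). ∎

## Appendix E. Proof of Theorem 3

For membership, guess a rounded gain of norm at most $2M$, and quantify universally over the points of the pointwise test.

For hardness we use the following $\Sigma_2^p$-complete problem [16]. Given a 3-CNF formula $\psi(\boldsymbol\xi,\boldsymbol y)$ with $\pm1$-valued variables, decide whether some $\boldsymbol y^*\in\{\pm1\}^p$ makes $\psi(\cdot,\boldsymbol y^*)$ unsatisfiable. We call such a $\boldsymbol y^*$ a witness.

**Part I: a polynomial inequality.** Let $V(\boldsymbol\xi,\boldsymbol y)$ be the multilinear polynomial of degree at most three that counts the violated clauses. Let $\boldsymbol v=(\boldsymbol\xi,\boldsymbol y,\boldsymbol\sigma)\in[-1,1]^m$, where $\boldsymbol\sigma$ has $p$ entries, and put $t_l=(1-\sigma_l)/2$. For $K\in\mathbb R^p$ with entries $K_l$, define

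$$g=2p\sum_lt_lK_l,\qquad f=V+\sum_l(1-y_lK_l)-\tfrac12+4p^2\Big[\Big(\sum_lt_l\Big)^2-2\sum_lt_l^2\Big].$$

Suppose that $K$ is a witness. Then $V+\sum_l(1-y_lK_l)\ge1$ at all vertices of the cube, and hence on the whole cube by multilinearity. The terms of $g^2+f$ that contain the $t_l$ add up to $4p^2\sum_{i\ne l}t_it_l(K_iK_l+1)\ge0$. Therefore $g^2+f\ge1/2$ on the cube.

Suppose that there is no witness, and let $K$ be arbitrary. Choose signs $y_l$ with $y_lK_l=|K_l|$, and choose $\boldsymbol\xi$ with $V=0$. If all $t_l=0$, then $g^2+f=\sum_l(1-|K_l|)-1/2$. If this value exceeds $-1/4$, some $l$ has $|K_l|<1-1/(4p)$. Setting that one $t_l$ equal to $1$ gives

$$g^2+f\le p-\tfrac12+4p^2(K_l^2-1)\le-\tfrac12 .$$

In either case, some vertex satisfies

$$g^2+f\le-1/4,\qquad|g|\le2p.\tag{17}$$

**Part II: realization.** Let $\varepsilon$ be a negative power of two, and put $\beta=\varepsilon^{-6}$. The constants in $O(\cdot)$ below are polynomial in the size of $\psi$, and we take $1/\varepsilon$ to be of sufficiently large polynomial size.

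Substitute $v_i=\cosh(s\beta^i)$ in $g$ and $f$. Put $\zeta=\mathrm e^{-s\beta^{m+1}}$ and $c=(\zeta+\zeta^{-1})/2$, and define

$$\mathcal D_0=1+\varepsilon\zeta g,\qquad\mathcal D=\mathcal D_0+\varepsilon^2s,\qquad\mathcal N=1-\frac{\varepsilon^2}{16}+\varepsilon cg-\frac{\varepsilon^2}2(1-c^2)f .$$

Both $\zeta g$ and $\zeta^3\mathcal N$ are sums of polynomially many pure delays, with coefficients affine in $K$. So we can construct in polynomial time a plant (7), with scalar state and piecewise constant kernels, for which $\boldsymbol u=Kx$ gives

$$\Delta=\varepsilon^{-2}\mathcal D,\qquad\mathcal G=\frac{\varphi_1}{\mathcal D}\begin{bmatrix}\zeta^3\mathcal N\\ \varepsilon^2K\end{bmatrix}.$$

The objective is a gain below $1$. On the imaginary axis, $\boldsymbol v$ lies in the cube and $c\in[-1,1]$.

*Suppose that $K$ is a witness.* Then $\Re\mathcal D\ge3/4$ for $\Re s\ge0$, so the closed loop is stable. On the axis,

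$$|\mathcal D_0|^2-\mathcal N^2-\varepsilon^4\|K\|^2=\frac{\varepsilon^2}8+\varepsilon^2(1-c^2)(g^2+f)+O(\varepsilon^3)\ge\frac{\varepsilon^2}{10}.$$

We have $|\varphi_1(\mathrm j\omega)|^2\le(1+\omega^2/12)^{-1}$. Since $|\Im\mathcal D_0|\le1/2$ and $|\mathcal D|^2\ge1/2$, we also have

$$(1+\omega^2/12)\,|\mathcal D|^2\ge|\mathcal D_0|^2-\varepsilon^2|\omega|+\omega^2/24\ge|\mathcal D_0|^2-6\varepsilon^4 .$$

As $|\mathcal D_0|^2\le2$, it follows that $\|\mathcal G(\mathrm j\omega)\|^2\le1-\varepsilon^2/40$. Thus $K$ is a solution with moderate margin.

*Suppose that there is no witness but some $K$ is a solution.* At $\omega=0$ we have $g=0$ and $\mathcal D=1$, so $\|K\|<\varepsilon^{-2}$.

Take a vertex that satisfies (17), and write its entries as $\cos\theta_i$ with $\theta_i\in\{0,\pi\}$. Put $\theta_{m+1}=\pi/2$ and $\omega=\sum_{i=1}^{m+1}\theta_i\beta^{-i}=O(\varepsilon^6)$. Because $\beta$ is even, at this frequency $\zeta=-\mathrm j$, $c=0$ and $v_i=\cos\theta_i+O(\varepsilon^6)$. Hence $g$ and $f$ differ from their values at the vertex by $O(\varepsilon^4)$. Moreover,

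$$|\mathcal D|^2=1+\varepsilon^2g^2+O(\varepsilon^4),\qquad\mathcal N^2\ge1-\varepsilon^2/8-\varepsilon^2f .$$

By (17), $\mathcal N^2-|\mathcal D|^2\ge\varepsilon^2/8-O(\varepsilon^4)$. Since $|\varphi_1(\mathrm j\omega)|^2=1-O(\varepsilon^{12})$, the gain exceeds $1$. This is a contradiction. ∎
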